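# A Short Proof of Convergence for the Trimmed High Dimensional EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main theorem of Wang, Guo, Li and Xu (2020). That theorem says that gradient EM with trimming and hard thresholding estimates a sparse parameter from arbitrarily corrupted samples and converges geometrically. Specifically, we obtain the same error bound, with the same step size, sparsity level and probability, from three elementary lemmas and one induction. The original proof applies its tail assumption at the random iterates, which is valid when each iteration has fresh samples. We make this hypothesis explicit and show that it cannot be omitted: read literally, with one reused sample, the theorem is false. Moreover, we prove a version for one reused sample when the gradients are Lipschitz in the parameter.

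## 1 Introduction

The Expectation Maximization (EM) algorithm is the standard way to fit models with latent variables, but its finite sample theory is fairly recent. Balakrishnan et al. (2017) proved local convergence for EM and gradient EM. Sparse high dimensional models were handled by truncation in Wang et al. (2015) and by regularization in Yi and Caramanis (2015). Later, Wang et al. (2020) replaced the average gradient by a coordinatewise trimmed mean, so that an $\epsilon$ fraction of the samples may be corrupted.

Although their algorithm is simple, its analysis is long. The central lemma, adapted from Wang et al. (2015), truncates the *population* update on the support chosen by the *noisy* update. It then normalizes the vectors, follows an angle, and solves quadratic inequalities, over more than twenty displayed formulas. The trimmed mean bound and the contraction of gradient ascent are quoted from other work. It is natural to ask **whether the theorem, including these quoted results, has a short and direct proof.**

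We give such a proof. We bound the effect of thresholding on the vector that is actually thresholded, and separate the noise only afterwards, so the angle lemma is not needed. Our contributions are as follows.

1. We prove the theorem with explicit constants (Theorem 1). Trimming is handled by one Chernoff bound, thresholding by one triangle inequality, and the gradient step by Thales' theorem. No result from the literature is invoked. The proof also shows that the conditions involving $\|\beta^*\|_2$ are unnecessary.
2. We correct the statement. The original proof begins by applying a bound for a fixed parameter at the data-dependent iterate $\beta^t$. What this step takes for granted is our Assumption 2, and we prove Theorem 1 under it. We do not prove the printed statement without it, because that statement is false (Theorem 2). For one reused sample and Lipschitz gradients, our proof gives the same corruption error and a larger statistical error (Theorem 3).

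The complete proof of Theorem 1 consists of Appendices A and B.1.

## 2 Related Work

Near non-expansiveness of hard thresholding was proved by Li et al. (2016). Shen and Li (2018) found the sharp constant by splitting the coordinates into four blocks and solving an extremal problem. However, the sharp constant is not needed here. Shen and Li also note a cruder, dimension-dependent bound that follows from Lemma 1 of Jain et al. (2014) and the triangle inequality. Our Lemma 2 is that bound on the union of two supports, a restriction familiar from Blumensath and Davies (2009). We prove it directly.

The contraction of a gradient step is usually derived from co-coercivity (Nesterov, 2004). However, the present hypotheses hold only on a ball, where that route needs a local Baillon–Haddad theorem (Pérez-Aros and Vilches, 2019). Wachsmuth and Wachsmuth (2022) prove this theorem by a parallelogram argument, shrinking the domain and chaining short steps. Our Lemma 3 is a geometric form of their argument. Since one of our two points is the center of the ball, no shrinking or chaining is needed.

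For trimmed means, the order statistics comparison in Lemma 1(a) is that of Oliveira et al. (2025, Proposition 3.3.2). Wu et al. (2026, Lemma S1) give a related deterministic bound. A union bound over small subsets is a standard device in robust estimation (Diakonikolas et al., 2016).

The dependence between iterates and data is a known obstacle. It is normally handled by sample splitting or uniform bounds (Balakrishnan et al., 2017; Zhou et al., 2026), and Theorem 3 uses the usual net argument. Our counterexample lets an iterate reveal the sample, an idea familiar from adaptive data analysis (Dwork et al., 2015) and from lower bounds for full-batch methods (Amir et al., 2021).

Apart from Wang et al. (2020), the closest work is Liu et al. (2019). They combine trimming with hard thresholding for M-estimation, using a fresh batch in each iteration. We know of no second published proof of the EM theorem. The shortest one we can assemble from quoted results uses their trimmed mean lemma, an expansion bound for thresholding, and local co-coercivity. Our contribution is to reduce each of these inputs to a few lines; we do not claim the three lemmas as new facts.

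## 3 Preliminaries

Let $(Y,Z)$ have density $f_{\beta^*}$ in a family $\{f_\beta:\beta\in\Omega\subseteq\mathbb R^d\}$, where $d\ge2$ and $\beta^*$ has support $S^*$ of size $s^*\ge 1$. Only $Y$ is observed. Write $h_\beta$ for its marginal density and $k_\beta(z|y)$ for the conditional density of $Z$. For i.i.d. clean samples $y_1,\dots,y_n$, put
$$q_i(\beta;\beta')=\int k_{\beta'}(z|y_i)\log f_\beta(y_i,z)\,dz,\qquad Q(\beta;\beta')=\mathbb E\,q_i(\beta;\beta').$$
Gradients are taken in the first argument and, as usual, commute with the expectation. The centered gradient coordinates are
$$x_{ij}(\beta)=[\nabla q_i(\beta;\beta)-\nabla Q(\beta;\beta)]_j .$$

We write $\|\cdot\|$ for the Euclidean norm, and $v_S$ for $v$ with its entries outside $S$ set to zero. Let $\mathcal B\subseteq\Omega$ be the closed ball of radius $R$ about $\beta^*$, and let $\mathcal B_s$ be its set of $s$-sparse points.

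**Definition 1 (Tail condition).** The tail condition holds at $\beta$ if, for each $j$, the variables $x_{1j}(\beta),\dots,x_{nj}(\beta)$ are independent and satisfy $\mathbb E e^{\lambda x_{ij}(\beta)}\le e^{\xi^2\lambda^2/2}$ for $|\lambda|<1/\xi$.

The assumption stated by Wang et al. (2020) is the following.

**Assumption 1.**

- (Self-consistency) $\beta^*$ maximizes $Q(\cdot;\beta^*)$.
- (Lipschitz gradient) $\|\nabla Q(\beta;\beta^*)-\nabla Q(\beta;\beta)\|\le\gamma\|\beta-\beta^*\|$ for $\beta\in\mathcal B$.
- (Smoothness and strong concavity) For $p,\beta\in\mathcal B$,
$$-\tfrac\mu2\|p-\beta\|^2\le Q(p;\beta^*)-Q(\beta;\beta^*)-\langle\nabla Q(\beta;\beta^*),p-\beta\rangle\le-\tfrac\upsilon2\|p-\beta\|^2. \tag{1}$$
- The tail condition holds at every fixed $\beta\in\mathcal B_s$.

**Definition 2 (Corruption).** A sample is $\epsilon$-corrupted if an adversary, after seeing $y_1,\dots,y_n$, has replaced at most $\epsilon n$ of them by arbitrary values.

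## 4 Trimmed Expectation Maximization Algorithm

Fix constants $c_0\ge1$ and $c_1>0$ with $\alpha=c_0\epsilon\le\frac12-c_1$, and let $m=\lfloor\alpha n\rfloor$. Then at most $m$ samples are corrupted, and $n-2m\ge2c_1n$.

Given $n$ vectors, $\text{D-Trim}_\alpha$ discards the $m$ largest and $m$ smallest values in each coordinate and averages the rest. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, breaking ties arbitrarily, and sets the others to zero.

**Algorithm 1 (Wang et al., 2020).** Set $\beta^0=\mathcal H_s(\beta^{\rm init})$. For $t=0,\dots,T-1$:

1. *E-step.* Compute the gradients at $\beta^t$ of $n$ $\epsilon$-corrupted samples.
2. *Trimming.* Apply $\text{D-Trim}_\alpha$ to them, and call the result $\nabla\tilde Q_n(\beta^t;\beta^t)$.
3. *M-step.* Set $\beta^{t+0.5}=\beta^t+\eta\nabla\tilde Q_n(\beta^t;\beta^t)$.
4. *Thresholding.* Set $\beta^{t+1}=\mathcal H_s(\beta^{t+0.5})$.

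The original algorithm uses one sample throughout; we also allow the sample to change with $t$. The original proof uses the tail condition in the following form.

**Assumption 2.** For each $t$, conditionally on $\beta^t$ and whenever $\beta^t\in\mathcal B$, the clean samples of iteration $t$ satisfy the tail condition at $\beta^t$.

This follows from Assumption 1 if each iteration draws $n$ new samples, as in Liu et al. (2019). The adversary may see the current batch and the entire past.

Put
$$\rho=1-2\frac{\upsilon-\gamma}{\upsilon+\mu},\qquad \Delta=\epsilon\log(nd)+\sqrt{\frac{\log d}{n}}.$$

**Theorem 1.** *Fix any constants $C\ge1$, $C_1\ge0$ and $C_2\ge44c_0/c_1$. Let $R=k\|\beta^*\|$ with $k\in(0,1)$, and let $n\ge\log d$. Suppose Assumptions 1 and 2 hold with $\rho\in(0,1)$ and*
$$s=\Big\lceil C\max\Big\{\frac{16}{(1/\rho-1)^2},\frac{4(1+k)^2}{(1-k)^2}\Big\}s^*\Big\rceil. \tag{2}$$
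*Suppose also that $\|\beta^{\rm init}-\beta^*\|\le R/2$ and*
$$N:=\frac{C_2\,\xi\Delta}{\upsilon+\mu}\Big(\sqrt s+\frac{C_1\sqrt{s^*}}{\sqrt{1-k}}\Big)\le\min\Big\{(1-\sqrt\rho)^2R,\ \frac{(1-k)^2}{2(1+k)}\|\beta^*\|\Big\}. \tag{3}$$
*Then, with probability at least $1-Td^{-3}$, Algorithm 1 with $\eta=2/(\upsilon+\mu)$ satisfies*
$$\|\beta^t-\beta^*\|\le\rho^{t/2}R+\frac{2N}{1-\sqrt\rho}\qquad(t=1,\dots,T). \tag{4}$$

Formulas (2)–(4) are those of Theorem 1 in Wang et al. (2020). The requirement that $n$ be at least of order $\log d$ appears there in the quoted trimmed mean lemma. For arbitrary $n$, our proof works after adding $(\log d)/n$ to $\Delta$.

From (2) and (3), the proof uses only
$$s\ge\max\{4,\ \rho/(1-\sqrt\rho)^2\}\,s^*\qquad\text{and}\qquad N\le(1-\sqrt\rho)R.$$
Since $C_1=0$ is allowed, neither $k$ nor $\|\beta^*\|$ plays a role, and $R$ may be any radius on which the assumptions hold.

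## 5 Implications for Sample Reuse

In this section every iteration uses the same sample, and Assumption 2 is dropped.

### 5.1 A Model Where Reuse Fails

**Theorem 2.** *For every $n$ and $d$ there is a model satisfying Assumption 1 with $\beta^*=2e_1$, $R=1$, $\mu=\upsilon=\xi=1$ and $\gamma=\frac14$ that has the following property. With $\epsilon=0$, $\eta=1$, $\beta^{\rm init}=\frac52e_1$, any $s\ge1$ and one reused sample, the second iterate satisfies $\|\beta^2-\beta^*\|=1$ almost surely.*

Here $k=\frac12$ and $\rho=\frac14$, and (2) gives $s=\lceil36C\rceil$. Take $d=n^2$ and let $n\to\infty$. Then $N\to0$, so (3) eventually holds, while the right side of (4) at $t=2$ tends to $\frac14$. Hence no choice of constants makes Theorem 1 true under Assumption 1 alone.

### 5.2 Models with Lipschitz Gradients

**Theorem 3.** *Suppose that, for all $\beta,\beta'\in\mathcal B_s$,*
$$\|\nabla q_i(\beta;\beta)-\nabla q_i(\beta';\beta')\|_\infty\le\Lambda(y_i)\|\beta-\beta'\|,$$
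*where $\mathbb E\Lambda(Y)\le\bar\Lambda$ and $0<\bar\Lambda<\infty$. Let $K=s\log(d+8nd^4\bar\Lambda R/\xi)$, and suppose $n\ge K$. Then Theorem 1 holds for one reused sample, without Assumption 2, with $\Delta$ replaced by $\epsilon\log(nd)+\sqrt{K/n}$. The probability is at least $1-d^{-3}$ for every $T$.*

For example, the symmetric Gaussian mixture has rescaled gradient $\tanh(\langle\beta,y\rangle/\sigma^2)y-\beta$, so we may take $\Lambda(y)=1+\|y\|^2/\sigma^2$. Compared with Theorem 1, the corruption term is unchanged, and the statistical term grows by $\sqrt s$ up to logarithms.

## 6 Conclusion

In this paper we proved the convergence theorem for trimmed gradient EM with one elementary lemma for each of trimming, thresholding and the gradient step. We also showed that its tail assumption is insufficient if imposed only at fixed parameters.

We leave two questions open. First, is the extra factor $\sqrt s$ in Theorem 3 necessary for Lipschitz models? Second, our counterexample is artificial. Does (4) hold with one reused sample for the three specific models of Wang et al. (2020)?

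## A Auxiliary Lemmas

We control the trimming error by a quantity that depends only on the clean sample:
$$D(\beta)=\max_{j\in[d]}\ \max_{|I|=n-2m}\ \frac1{n-2m}\Big|\sum_{i\in I}x_{ij}(\beta)\Big|.$$

**Lemma 1 (Trimming).**

*(a) For every corruption, $\|\nabla\tilde Q_n(\beta;\beta)-\nabla Q(\beta;\beta)\|_\infty\le D(\beta)$.*

*(b) If the tail condition holds at $\beta$ and $L>0$, then with probability at least $1-4de^{-L}$,*
$$D(\beta)\le\frac{\xi}{2c_1}\Big(4c_0\epsilon\log(nd)+\sqrt{\frac{2L}n}+\frac{3L}n\Big).$$

*Proof.* (a) Fix $j$. Let $x_{(i)}$ and $\tilde x_{(i)}$ be the $i$-th smallest clean and corrupted values, both centered at $[\nabla Q(\beta;\beta)]_j$. Let $m<i\le n-m$. At least $i$ of the $i+m$ smallest clean values are unaltered, so $\tilde x_{(i)}\le x_{(i+m)}$. Symmetrically, $\tilde x_{(i)}\ge x_{(i-m)}$. Averaging over $i$ puts the error between two averages of $n-2m$ clean values.

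(b) Rescale so that $\xi=1$. For nonempty $J\subseteq[n]$, $u>0$ and $0<\lambda<1$, the Chernoff bound shows that $|\sum_{i\in J}x_{ij}|$ exceeds $\lambda|J|/2+u/\lambda$ with probability at most $2e^{-u}$. Choosing $1/\lambda=1+\sqrt{|J|/(2u)}$ gives
$$\Pr\Big(\Big|\sum_{i\in J}x_{ij}\Big|>\sqrt{2|J|u}+u\Big)\le2e^{-u}.$$
For each $j$, apply this to $J=[n]$ with $u=L$, and to the at most $n^{2m}$ sets of size $2m$ with $u=L+2m\log n$. The total failure probability is at most $4de^{-L}$. For sets of size $2m$, the resulting bound is
$$2\sqrt{mu}+u\le m+2u\le2L+4m\log(nd).$$
A sum over $I$ is the full sum minus a sum over $2m$ indices. Therefore
$$(n-2m)D(\beta)\le\sqrt{2nL}+3L+4m\log(nd).$$
Finally, use $m\le c_0\epsilon n$ and $n-2m\ge2c_1n$. ∎

**Lemma 2 (Thresholding).** *Let $s\ge s^*$ and $\theta=\sqrt{s^*/s}$. For $v\in\mathbb R^d$, let $S$ be the set of coordinates kept by $\mathcal H_s$. Then*
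$$\|\mathcal H_s(v)-\beta^*\|\le(1+\theta)\,\|(v-\beta^*)_{S\cup S^*}\|.$$

*Proof.* The claim is trivial if $s\ge d$, so let $|S|=s$. Put $A=S^*\setminus S$ and $B=S\setminus S^*$. Then
$$|A|=s^*-|S\cap S^*|\le\theta^2(s-|S\cap S^*|)=\theta^2|B|.$$
No entry of $v$ in $A$ is larger in magnitude than an entry in $B$, and $\beta^*$ vanishes on $B$. Hence $\|v_A\|\le\theta\|v_B\|=\theta\|(v-\beta^*)_B\|$. Now apply the triangle inequality to
$$\mathcal H_s(v)-\beta^*=(v-\beta^*)_{S\cup S^*}-v_A.\qquad∎$$

**Lemma 3 (Gradient step).** *Under Assumption 1 with $\eta=2/(\upsilon+\mu)$, every $\beta\in\mathcal B$ satisfies*
$$\|\beta+\eta\nabla Q(\beta;\beta)-\beta^*\|\le\rho\|\beta-\beta^*\|.$$

*Proof.* Let $F=Q(\cdot;\beta^*)$ and $r=\|\beta-\beta^*\|$. Self-consistency gives $\nabla F(\beta^*)=0$. For $b\in\mathcal B$, put
$$P_b(p)=F(b)+\langle\nabla F(b),p-b\rangle-\tfrac{\mu+\upsilon}4\|p-b\|^2.$$
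Inequality (1) says that $|F(p)-P_b(p)|\le\frac{\mu-\upsilon}4\|p-b\|^2$ on $\mathcal B$. The difference $P_\beta-P_{\beta^*}$ is affine, with gradient $g=\nabla F(\beta)+(\beta-\beta^*)/\eta$.

By Thales' theorem, every point $p$ on the sphere with diameter $[\beta^*,\beta]$ satisfies $\|p-\beta\|^2+\|p-\beta^*\|^2=r^2$. So this sphere lies in $\mathcal B$, and $|P_\beta-P_{\beta^*}|\le\frac{\mu-\upsilon}4r^2$ on it. The maximum and minimum of $P_\beta-P_{\beta^*}$ on the sphere differ by $r\|g\|$. Thus $\|g\|\le\frac{\mu-\upsilon}2r$ (if $r=0$, then $g=0$). The Lipschitz gradient condition now gives
$$\|\beta+\eta\nabla Q(\beta;\beta)-\beta^*\|\le\eta\|g\|+\eta\gamma r\le\rho r.\qquad∎$$

## B Omitted Proofs

### B.1 Proof of Theorem 1

Let $\zeta^t=\nabla\tilde Q_n(\beta^t;\beta^t)-\nabla Q(\beta^t;\beta^t)$. Apply Lemma 1 conditionally on $\beta^t$, with $L=6\log d$. Here $4de^{-L}\le d^{-3}$, and $\sqrt{2L/n}+3L/n\le22\sqrt{(\log d)/n}$ because $n\ge\log d$. By a union bound, with probability at least $1-Td^{-3}$,
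$$\|\zeta^t\|_\infty\le\delta:=\frac{11c_0}{c_1}\,\xi\Delta\qquad\text{for every }t<T\text{ with }\beta^t\in\mathcal B. \tag{5}$$
The rest of the proof is deterministic.

By (2), $\theta\le\frac12$ and $(1+\theta)^2\le1+4\theta\le1/\rho$. Together with $C_2\ge44c_0/c_1$, this gives
$$(1+\theta)\rho\le\sqrt\rho,\qquad(1+\theta)\,\eta\sqrt{s+s^*}\,\delta\le2\eta\sqrt s\,\delta\le N.$$

Write $r_t=\|\beta^t-\beta^*\|$, and suppose that $r_t\le R$. By Lemma 3, $\beta^{t+0.5}-\beta^*$ is the sum of $\eta\zeta^t$ and a vector of norm at most $\rho r_t$. Lemma 2 involves at most $s+s^*$ coordinates, so
$$r_{t+1}\le(1+\theta)\big(\rho r_t+\eta\sqrt{s+s^*}\,\delta\big)\le\sqrt\rho\,r_t+N. \tag{6}$$

Let $E=N/(1-\sqrt\rho)$, which is at most $R$ by (3). We claim that
$$r_t\le\rho^{t/2}R+(1-\rho^{t/2})E. \tag{7}$$
For $t=0$, Lemma 2 gives $r_0\le(1+\theta)R/2\le R$. If (7) holds at $t$, then $r_t\le R$, so (6) applies and yields (7) at $t+1$. Since (7) implies (4), the theorem follows. ∎

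### B.2 Proof of Theorem 2

We build a model in which the first iterate encodes the sample and the second step exploits it.

Let $\Pi$ be the finite set of empirical distributions of $n$ points from $[2n]$. Let $V\subset\mathbb R^{2n}$ be the space of vectors whose entries sum to zero. No $\pi\in\Pi$ is a constant vector, and neither is the difference of two distinct elements of $\Pi$. So a generic $a\in V$ with $\|a\|_\infty<\frac12$ makes the numbers $u_\pi=\langle a,\pi\rangle\in(-\frac12,\frac12)$ distinct and nonzero. Each $\pi$ has at most $n$ nonzero entries, so we can choose $b^\pi\in V\cap\{\pm1\}^{2n}$ equal to $1$ on its support.

Take a smooth $\psi$ supported in $[-1,1]$ with $|\psi'|\le1=\psi'(0)$. Define $g:\mathbb R\to V$ by
$$g(u)=w\,\psi\Big(\frac{u-1/2}w\Big)a+\sum_{\pi\in\Pi}w\,\psi\Big(\frac{u-u_\pi}w\Big)b^\pi.$$
For small $w>0$, the terms have disjoint supports, on which $w\le u^2/2$. Hence
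$$\|g(u)\|_\infty\le u^2/2,\qquad\|g'(u)\|_\infty\le1,\qquad g'(\tfrac12)=a,\qquad g'(u_\pi)=b^\pi.$$

Let $Z$ be constant and let $Y$ take values in $\{0,1,\dots,2n\}$. With $u=\beta_1-2$, set
$$h_\beta(y)=\frac1{2n}\exp\Big(g_y(u)-\tfrac12\|\beta-\beta^*\|^2\Big)\le\frac1{2n}\qquad(y\in[2n]),$$
and give the remaining mass to $0$. Under $\beta^*$, the variable $Y$ is uniform on $[2n]$. Therefore
$$Q(\beta;\beta')=-\log(2n)-\tfrac12\|\beta-\beta^*\|^2,\qquad\nabla q_i(\beta;\beta)=\beta^*-\beta+g'_{y_i}(u)e_1.$$
The first three parts of Assumption 1 are immediate. The tail condition with $\xi=1$ is Hoeffding's lemma, because $g'_{y_i}(u)$ has mean zero and lies in $[-1,1]$.

Let $\pi$ be the empirical distribution of the sample. Nothing is trimmed. All updates are multiples of $e_1$, so thresholding has no effect. One iteration therefore maps $u$ to $\langle g'(u),\pi\rangle$, and the trajectory is
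$$\tfrac12\ \mapsto\ u_\pi\ \mapsto\ \langle b^\pi,\pi\rangle=1.\qquad∎$$

### B.3 Proof of Theorem 3

The function $x_{ij}$ is $(\Lambda(y_i)+\bar\Lambda)$-Lipschitz on $\mathcal B_s$. So $(n-2m)D$ is Lipschitz with constant $\sum_i(\Lambda(y_i)+\bar\Lambda)$. By Markov's inequality, this constant is at most $4nd^3\bar\Lambda$ with probability at least $1-d^{-3}/2$.

Put $\tau=\xi/(4nd^3\bar\Lambda)$. The set $\mathcal B_s$ is a union of at most $d^s$ balls, each of dimension at most $s$ and radius at most $R$. By comparing volumes, it contains a $\tau$-net of size at most $d^s(1+2R/\tau)^s=e^K$.

Apply Lemma 1(b) at each net point with $L=3K$. Since $s\ge4$, we have $K\ge4\log d$, so the total failure probability is at most $4de^{-2K}\le d^{-3}/2$. Hence, with probability at least $1-d^{-3}$,
$$\sup_{\beta\in\mathcal B_s}D(\beta)\le\frac\xi{2c_1}\Big(4c_0\epsilon\log(nd)+\sqrt{\frac{6K}n}+\frac{9K+1}n\Big)\le\frac{11c_0}{c_1}\,\xi\Big(\epsilon\log(nd)+\sqrt{\frac Kn}\Big),$$
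where we used $1\le K\le n$. By Lemma 1(a), this gives (5) for all $t$, with the new $\Delta$. The deterministic part of Appendix B.1 then applies unchanged. ∎
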